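# One-Shot Information Hiding without Poisson Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li proved a one-shot achievability bound for hiding a message in a host signal when the attack channel is only known to lie in a given class. The bound applies to general (standard Borel) alphabets whenever the relevant information densities are almost surely finite. Its proof rests on the Poisson functional representation and the conditional Poisson matching lemma. We prove the same bound with a finite i.i.d. codebook, one elementary integral and Jensen's inequality. The argument never determines the distribution of the encoder's choice and never conditions on it. We also give an elementary proof of their compound wiretap bound with one covering term doubled, and show by an example that the doubling is necessary.

## I. Introduction

A watermark should change its host only slightly and remain readable after an adversary has tampered with it. Moulin and O'Sullivan [2] formalized these requirements as the information hiding problem. The compound wiretap channel [3] models an adversary who only listens. In both problems, one code has to serve a whole class of channels.

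Liu and Li [1] studied the two problems for a single channel use. Their main result [1, Theorem 2] bounds the worst-case failure probability of information hiding. Most of the work in its proof is done by the Poisson matching lemma [4]. That lemma lets the encoder select a point of an infinite random codebook, conditions on the selection, and bounds the probability that the decoder selects a different point.

We instead fix one entry of a finite codebook in advance. We ask for the probability that it both beats the other entries for its message at the encoder and beats the entries for all other messages at the decoder. Since we do not condition on a selection, its competitors remain independent, and only their mean likelihood ratios matter. The contributions are as follows.

- We give a short, self-contained proof of [1, Theorem 2], with the same hypotheses and constants and with a deterministic encoder and decoder (Theorem 2). It also yields an explicit bound for each finite codebook size.
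- We prove the compound wiretap bound [1, Theorem 5] by ordinary random coding, with its term $\nu\epsilon_2$ replaced by $2\nu\epsilon_2$ (Theorem 3). No smaller coefficient is valid in general, so that bound is false as printed (Proposition 4).

Section II reviews earlier work, and Section III records the integral that we need. Section IV proves the main theorem. Section V, which is independent of that proof, treats compound wiretap channels.

## II. Related Literature

### A. Information Hiding

The model of [2] combines Gelfand–Pinsker coding [5] with channel uncertainty. Assigning a subcodebook to each message goes back to [5]. Replacing a class of channels by a finite cover, and coding for the average of the cover, goes back to Blackwell, Breiman and Thomasian [6]. For a single channel without side information or a distortion constraint, the bound of [1] is due to Li and Anantharam [4, Theorem 2].

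### B. Compound Wiretap Channels

The asymptotic problem was studied in [3]. The one-shot analysis in [1] uses the generalized Poisson matching lemma and a soft covering bound from [4]. We use a union bound and a smooth version of the familiar splitting of a likelihood ratio into a large part and a bounded part [7], [8].

### C. One-shot Information Theory

The Poisson matching lemma builds on the Poisson functional representation of Li and El Gamal [9]. The shortest proof of it for general alphabets that we know is the single-decoder case of [10, Appendix A].

Our proof combines ideas from three sources.

- Yassaee, Aref and Gohari [11] analyze a finite codebook by symmetry, Jensen's inequality and a change of measure. We follow that pattern. Their encoder and decoder randomize independently, which gives a weaker bound (see Remark 2).
- Phan, Khisti and Louizos [12] let both parties select from finitely many i.i.d. samples using shared exponential variables. We use their selection rule. Their importance matching lemma conditions on the encoder's choice, assumes bounded likelihood ratios, and carries a correction factor.
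- Writing agreement of two such selections as a single race between exponentials is standard for discrete distributions [13], [14].

What is new here is that this combination gives the full theorem of [1] directly, with no matching lemma and no boundedness assumption.

### Notations

Alphabets are standard Borel spaces, maps are measurable, and logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $\|P-Q\|_{\mathrm{TV}}=\sup_E|P(E)-Q(E)|$.

The information density is defined by letting $2^{\iota(u;y|k)}$ be a jointly measurable density of $P_{U|Y,K}(\cdot|y,k)$ with respect to $P_{U|K}(\cdot|k)$. As in [1], this presupposes almost sure absolute continuity. At exceptional $(y,k)$ we use the absolutely continuous part. Thus every information density satisfies

$$
\int 2^{\iota(u;y|k)}\,P_{U|K}(\mathrm du|k)\le 1\qquad\text{for all }y,k. \tag{1}
$$

## III. Competing Exponentials

We use the following textbook identity.

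**Lemma 1.** *If $T_0,\dots,T_n$ are i.i.d. $\mathrm{Exp}(1)$ and $w_1,\dots,w_n\ge0$ are constants, then*

$$
\mathbf P\big(T_i>w_iT_0\text{ for all }i\in[n]\big)=\frac1{1+\sum_i w_i}.
$$

*Proof.* Conditioning on $T_0$ gives $\int_0^\infty e^{-t}\prod_i e^{-w_it}\,\mathrm dt$. ∎

## IV. One-shot Information Hiding

The host $S$ and the side information $K$ have joint law $P_{S,K}$. The message $M$ is uniform on $[L]$ and independent of them.

- **Encoder:** It sends $X=f(S,K,M)$ and should keep the distortion $d_1(S,X)$ at most $D_1$.
- **Attacker:** Knowing the code, it chooses a channel $A$ from a nonempty class $\mathcal A$ and produces $Y\sim A(\cdot|X)$.
- **Decoder:** Without knowing $A$, it outputs $\hat M=\phi(K,Y)$.

The code *succeeds* if $d_1(S,X)\le D_1$ and $\hat M=M$. Let $P_e$ be the supremum over $A\in\mathcal A$ of the probability that it fails.

### A. One-shot Achievability Results

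**Definition 1.** A subset $\tilde{\mathcal A}\subseteq\mathcal A$ is an *$\epsilon$-cover* if each $A\in\mathcal A$ has some $\tilde A\in\tilde{\mathcal A}$ with $\sup_x\|A(\cdot|x)-\tilde A(\cdot|x)\|_{\mathrm{TV}}\le\epsilon$. The least size of an $\epsilon$-cover is $N_\epsilon(\mathcal A)$.

Fix any $P_{U,X|S,K}$ and any reference channel $\hat A$. Write $\mathbf E_A$ for expectation under $P_{S,K}P_{U,X|S,K}A$, and $\hat\iota$ for the information density computed with $\hat A$. Put

$$
G=\mathbf 1\{d_1(S,X)\le D_1\},\qquad R=2^{\iota(U;S|K)-\hat\iota(U;Y|K)}.
$$

**Theorem 2** (Liu and Li [1, Theorem 2]). *Suppose that $\iota(U;S|K)$ and $\hat\iota(U;Y|K)$ are almost surely finite under every $A\in\mathcal A$. For every $\epsilon\ge0$, there are deterministic maps $f,\phi$ with*

$$
P_e\le N_\epsilon(\mathcal A)\,\sup_{A\in\mathcal A}\mathbf E_A\!\left[1-\frac{G}{1+LR}\right]+\epsilon .
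$$

*Proof.* **Reduction to one channel.** The supremum is positive, so we may assume $N=N_\epsilon(\mathcal A)<\infty$. Let $\bar A$ be the average of the channels in a smallest $\epsilon$-cover. Then $A(E|x)\le N\bar A(E|x)+\epsilon$ for every $A\in\mathcal A$, input $x$ and set of outputs $E$. Hence every code satisfies

$$
P_e\le N\,\mathbf P(\text{failure under }\bar A)+\epsilon .
$$

The functions $G$ and $R$ do not depend on the actual channel, and $\mathbf E_{\bar A}$ is an average of expectations $\mathbf E_A$ with $A\in\mathcal A$. It therefore suffices to find a code that succeeds under $\bar A$ with probability at least $\mathbf E_{\bar A}[G/(1+LR)]$.

**The code.** Take an array with $L$ rows and $J$ columns. Entry $(m,j)$ holds a codeword $U_{mj}$ and a clock $T_{mj}$. Given $(S,K,M)$, these variables are all independent, with $U_{mj}\sim P_{U|K}(\cdot|K)$ and $T_{mj}\sim\mathrm{Exp}(1)$. The entry has

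$$
\text{encoder score }\ \frac{2^{\iota(U_{mj};S|K)}}{T_{mj}},\qquad
\text{decoder score }\ \frac{2^{\hat\iota(U_{mj};y|K)}}{T_{mj}}\ \text{ at output }y.
$$

The encoder selects the entry of row $M$ with the highest encoder score and draws $X$ from $P_{X|S,K,U}$ using that codeword. The decoder outputs the row that contains the highest decoder score. Ties go to the first index. Let $P_c$ be the success probability of this random code under $\bar A$.

**The success probability.** Give every entry its own input and output $(X_{mj},Y_{mj})$, drawn from $P_{X|S,K,U}(\cdot|S,K,U_{mj})\,\bar A$ with fresh randomness. Using the pair of the selected entry as the actual input and output does not change $P_c$.

Call $(m,j)$ a *winner* if

- $d_1(S,X_{mj})\le D_1$;
- its encoder score strictly exceeds all the others in row $m$;
- at output $Y_{mj}$, its decoder score strictly exceeds all those outside row $m$.

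A row has at most one winner, and the code succeeds whenever row $M$ has one. By symmetry, $P_c\ge J\,\mathbf P(F)$, where $F$ is the event that $(1,1)$ is a winner.

From now on write $(U,X,Y)=(U_{11},X_{11},Y_{11})$, and set $p(u)=2^{\iota(u;S|K)}$ and $q(u)=2^{\hat\iota(u;Y|K)}$. Define a probability measure by $\mathrm d\mathbf Q=p(U)\,\mathrm d\mathbf P$. Under $\mathbf Q$,

$$
(S,K,U,X,Y)\sim P_{S,K}P_{U,X|S,K}\bar A ,
$$

so $p(U)$ and $q(U)$ are almost surely positive and finite. Given this tuple, the other codewords and all the clocks are still independent with their original laws. Put

$$
w_{1j}=\frac{p(U_{1j})}{p(U)}\quad(j\ne1),\qquad w_{mj}=\frac{q(U_{mj})}{q(U)}\quad(m\ne1).
$$

Then $F$ says that $G=1$ and $T_{mj}>w_{mj}T_{11}$ for all $(m,j)\ne(1,1)$. Therefore

$$
\begin{aligned}
P_c\ \ge\ \mathbf E_{\mathbf Q}\!\left[\frac{J}{p(U)}\,\mathbf 1_F\right]
&\overset{(a)}{=}\mathbf E_{\mathbf Q}\!\left[\frac{J}{p(U)}\cdot\frac{G}{1+\sum_{(m,j)\ne(1,1)}w_{mj}}\right]\\
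&\overset{(b)}{\ge}\mathbf E_{\mathbf Q}\!\left[\frac{J}{p(U)}\cdot\frac{G}{1+J/p(U)+(L-1)J/q(U)}\right]\\
&=\mathbf E_{\bar A}\!\left[\frac{G}{1+(L-1)R+p(U)/J}\right].
\end{aligned}\tag{2}
$$

Here (a) is Lemma 1, applied given everything except the clocks. Step (b) is Jensen's inequality for the convex decreasing function $t\mapsto1/(1+t)$, applied given $(S,K,U,X,Y)$. It uses that the numerator of each $w_{mj}$ has conditional mean at most 1, by (1).

**Fixing the code.** If $\mathbf E_{\bar A}[G]=0$, any code will do. Otherwise, as $J\to\infty$, the last line of (2) increases to

$$
\mathbf E_{\bar A}\!\left[\frac{G}{1+(L-1)R}\right]>\mathbf E_{\bar A}\!\left[\frac{G}{1+LR}\right],
$$

where the inequality is strict because $0<R<\infty$ almost surely. Hence some finite $J$ gives the required success probability.

Every kernel into a standard Borel space can be realized as a measurable function of its input and an independent uniform seed [15, Lemma 3.22]. Generate the codewords and the channel input in this way. The seeds and clocks are independent of $(S,K,M)$, and each of their values specifies deterministic maps $f,\phi$. The success probabilities of these codes average to $P_c$, so one of them is at least $P_c$. ∎

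*Remark 1.* Under the same hypotheses, and with $N_\epsilon(\mathcal A)<\infty$, the proof gives for every $J$ a code with $LJ$ auxiliary codewords per value of $K$ and

$$
P_e\le N_\epsilon(\mathcal A)\sup_{A\in\mathcal A}\mathbf E_A\!\left[1-\frac{G}{1+(L-1)R+2^{\iota(U;S|K)}/J}\right]+\epsilon .
$$

If $2^{\hat\iota(U;Y|K)}\le J$, the last term of the denominator is at most $R$, and Theorem 2 follows without a limit.

*Remark 2.* In our notation, the Gelfand–Pinsker bound of [11, Theorem 2] has denominator

$$
\Big(1+\frac{p(U)}J\Big)\Big(1+\frac{LJ}{q(U)}\Big)=1+LR+\frac{p(U)}J+\frac{LJ}{q(U)} .
$$

Its last term penalizes large $J$. Sharing the clocks removes that term, so $J$ can be taken as large as we wish.

### B. Discussions

When its cited lemmas are written out as in [4], [10], the proof in [1] needs the following steps in addition to covering and derandomization.

1. Construct an infinite marked Poisson process and select its best point.
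2. Use the mapping theorem to find the joint law of the selected codeword and its score.
3. Find the conditional law of the remaining process given that selection.
4. Bound the probability that this process avoids the decoder's error region, and integrate over the score.
5. Pass to a conditional version of the result, since the decoder's observation depends on the selected point.

The chain (2) replaces these steps and uses no point-process theory. The theorem only asks for a lower bound on the success probability, so the selected codeword need not have law $P_{U|S,K}$, and in our code it generally does not. The theorem also only asks for the correct row. Each competitor therefore imposes exactly one constraint, and $L-1$ appears in place of $L$. That gain pays for the finiteness of the codebook.

For a finite auxiliary alphabet, the matching lemma already has a short proof by exponential races [13], [14]. Our argument is equally elementary and covers the theorem in its stated generality, with no quantization or truncation.

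## V. One-shot Compound Wiretap Channels

### A. Problem Formulation

A randomized encoder maps a uniform message $M\in[L]$ to $X$. The receiver observes $Y$ through a channel in a class $\mathcal D$ and outputs $\hat M=g(Y)$. The eavesdropper observes $Z$ through a channel in a class $\mathcal E$. The worst-case error and leakage are

$$
P_e=\sup_{\mathcal D}\mathbf P(\hat M\ne M),\qquad
\gamma=\sup_{\mathcal E}\|P_{M,Z}-P_M\times P_Z\|_{\mathrm{TV}} .
$$

### B. One-shot Achievability

Fix $P_{U,X}$, a reference channel $\hat P_{Y|X}$, and integers $J,B\ge1$ (our $J$ is $\mathsf A$ in [1]). Compute $\hat\iota(U;Y)$ with the reference channel, and $\iota(U;Z)$ with the eavesdropper's channel under consideration. Put

$$
\alpha=\sup_{\mathcal D}\mathbf E\big[\min\{LJ\,2^{-\hat\iota(U;Y)},1\}\big],\qquad
\beta=2\sup_{\mathcal E}\mathbf E\big[(1+2^{-\iota(U;Z)})^{-B}\big]+\sqrt{B/J},
$$

where $(U,X)\sim P_{U,X}$ in both expectations.

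**Theorem 3.** *Let $\nu,\epsilon_1,\epsilon_2\ge0$. Suppose that the two information densities are almost surely finite for all channels in $\mathcal D$ and $\mathcal E$, and that the covering numbers below are finite. Then some code satisfies*

$$
P_e+\nu\gamma\le N_{\epsilon_1}(\mathcal D)\,\alpha+\epsilon_1+\nu N_{\epsilon_2}(\mathcal E)\,\beta+2\nu\epsilon_2 . \tag{3}
$$

*Proof.* Draw an $L\times J$ array of i.i.d. codewords from $P_U$. The encoder picks a uniform entry of row $M$ and passes it through $P_{X|U}$. The decoder outputs the row of an entry maximizing $\hat\iota(U_{mj};Y)$.

**Error.** Fix a channel in $\mathcal D$, and condition on the transmitted codeword $U$ and on $Y$. By (1) and Markov's inequality, an entry of another row scores at least as high as $U$ with probability at most $2^{-\hat\iota(U;Y)}$. By the union bound, the mean error probability is at most $\alpha$.

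**Leakage.** Fix a channel in $\mathcal E$, and let $P^*$ be the $Z$-marginal of $P_{U,X}P_{Z|X}$. Write $h(u,z)=2^{\iota(u;z)}$ and $\theta=(h/(1+h))^B$. Bernoulli's inequality gives $1-\theta\le B/(1+h)$, and so $h^2(1-\theta)^2\le Bh$.

Given the codebook, $P_{Z|M=m}$ has density $J^{-1}\sum_jh(U_{mj},z)$ with respect to $P^*$. This sample mean has expectation 1. Split $h=h\theta+h(1-\theta)$. Bound the mean absolute deviation of the first sample mean by twice its expectation, and that of the second by its standard deviation. Integrating over $z$ and applying Cauchy–Schwarz gives

$$
2\,\mathbf E\|P_{Z|M=m}-P^*\|_{\mathrm{TV}}
\le 2\,\mathbf E_{P_U\times P^*}[h\theta]+\sqrt{\mathbf E_{P_U\times P^*}[Bh]/J}\ \le\ \beta .
$$

By the triangle inequality and convexity, the leakage is at most $\frac2L\sum_m\|P_{Z|M=m}-P^*\|_{\mathrm{TV}}$. Its mean is therefore at most $\beta$.

**Covering.** For a fixed code, $P_e$ is at most $\epsilon_1$ plus the sum of the error probabilities over a smallest $\epsilon_1$-cover of $\mathcal D$. Changing the eavesdropper's channel by $\epsilon_2$ moves each of $P_{M,Z}$ and $P_M\times P_Z$ by at most $\epsilon_2$. So $\gamma$ is at most $2\epsilon_2$ plus the sum of the leakages over a smallest $\epsilon_2$-cover of $\mathcal E$. Averaging these bounds over the codebook shows that some codebook satisfies (3). ∎

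### C. Necessity of the Factor Two

In [1, Theorem 5], the last term of (3) is $\nu\epsilon_2$. The proof there overlooks that $P_M\times P_Z$ also moves with the channel. No other choice of code can restore the printed constant.

**Proposition 4.** *For each $c<2$, Theorem 3 becomes false if $2\nu\epsilon_2$ is replaced by $c\nu\epsilon_2$, even for finite alphabets.*

*Proof.* Choose $L\ge2$ with $2(1-1/L)>c$. Take $\nu=1$, $\epsilon_1=0$, $\epsilon_2=1/L$ and $J=B^2$. Let $U=X$ be uniform on $[B^3]$. Let the noiseless channel be both the reference channel and the only member of $\mathcal D$. Let $\mathcal E$ consist of the channels

$$
Z=\big(I,\ \mathbf 1\{\psi(X)=I\}\big),\qquad \psi:[B^3]\to\{0,1,\dots,L\},
$$

where $I$ is an independent uniform element of $[L]$.

All these channels are within $1/L$ of the one with $\psi\equiv0$, so both covering numbers equal 1. We have $\alpha\le L/B$. With $h=2^{\iota(U;Z)}$, we also have $(1+1/h)^{-B}\le h/B$ and

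$$
\mathbf E[h]=\sum_{z}\sum_uP(u|z)P(z|u)\le|\mathcal Z|=2L .
$$

Thus $\beta\le4L/B+B^{-1/2}$, and the modified right side of (3) tends to $c/L$ as $B\to\infty$.

Now take any code, and let $\psi$ be its decoder $g$, so that $Z=(I,\mathbf 1\{\hat M=I\})$. Consider the event that the second coordinate of $Z$ equals $\mathbf 1\{M=I\}$. Under $P_{M,Z}$ it has probability at least $1-P_e$. Under $P_M\times P_Z$ the two bits are independent $\mathrm{Bernoulli}(1/L)$ variables, so it has probability $1-\frac2L(1-\frac1L)$. Hence every code satisfies

$$
P_e+\gamma\ge\frac2L\Big(1-\frac1L\Big)>\frac cL ,
$$

which contradicts the modified bound for large $B$. ∎

For example, when $L=3$ the bound printed in [1] tends to $1/3$, while every code has $P_e+\gamma\ge4/9$.

## VI. Conclusion

The one-shot information hiding theorem of Liu and Li follows, under its original hypotheses, from the probability that one fixed entry of a finite codebook wins an exponential race. Their compound wiretap bound follows from ordinary random coding once its secrecy covering term is doubled, and that factor of two is best possible.

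## References

[1] Y. Liu and C. T. Li, "One-shot information hiding and compound wiretap channels," arXiv:2609.22439, 2026.

[2] P. Moulin and J. A. O'Sullivan, "Information-theoretic analysis of information hiding," *IEEE Trans. Inf. Theory*, vol. 49, no. 3, 2003.

[3] Y. Liang, G. Kramer, H. V. Poor, and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[4] C. T. Li and V. Anantharam, "A unified framework for one-shot achievability via the Poisson matching lemma," *IEEE Trans. Inf. Theory*, vol. 67, no. 5, 2021; arXiv:1812.03616.

[5] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, no. 1, 1980.

[6] D. Blackwell, L. Breiman, and A. J. Thomasian, "The capacity of a class of channels," *Ann. Math. Statist.*, vol. 30, no. 4, 1959.

[7] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

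[8] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[9] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[10] J. Rowan, B. Phan, and A. Khisti, "One-shot broadcast joint source-channel coding with codebook diversity," arXiv:2601.10648, 2026.

[11] M. H. Yassaee, M. R. Aref, and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," in *Proc. IEEE ISIT*, 2013; arXiv:1303.0696.

[12] B. Phan, A. Khisti, and C. Louizos, "Importance matching lemma for lossy compression with side information," in *Proc. AISTATS*, 2024; arXiv:2401.02609.

[13] R. Moulton and Y. Jiang, "Maximally consistent sampling and the Jaccard index of probability distributions," arXiv:1809.04052, 2018.

[14] O. Angel and Y. Spinka, "Pairwise optimal coupling of multiple random variables," arXiv:1903.00632, 2019.

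[15] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.
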